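# Autonomous Learning under Convex Cost Assumptions: Regret Bounds for Dyna with Spreading

Claude

*Autonomous unpublished manuscript*

A learning agent often knows something about the shape of its optimal action values and nothing about the dynamics that produce them. We give one learning method for all such knowledge that can be written as a bounded, closed convex class of functions. The method replays stored experiences and spreads each of them over the others. In discounted tasks with restarts, its regret is linear in a geometric parameter of the class, the peak number. No condition is placed on the transitions, and neither the size of the task nor the entropy of the class enters the bound. A variant needs no true assumption at all, and competes with every Bellman subsolution in the class. For symmetric classes that contain the constants, imposed on sufficiently many patches, we prove two lower bounds. The variant is optimal up to logarithms, a constant change of scale and a fixed polynomial in the horizon and inverse accuracy. For assumptions that hold up to a small tolerance, the lower bound involves an unordered peak number, which nearly matches the ordered one for piecewise affine values. The results concern experience, not computation.

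## 1 Introduction

Reinforcement learning (RL) is slow when each experience improves a single action value. Ribeiro and Hemerly [13] studied a form of Q-learning in which the experience $\langle x_t,a_t,r_t,y\rangle$ updates every pair $(x,a)$:

$$\Delta Q_t(x,a)=\alpha_t\,\sigma_t(x,a)\,[\,r_t+\gamma \hat V_t(y)-Q_t(x,a)+K(x,a)\,]. \tag{1}$$

The spreading function $\sigma_t$ and the correction $K$ carry a *cost assumption*, that is, prior knowledge about relative values or rates of variation of the optimal action values. They proved convergence when spreading dies out, and observed faster learning on a robot when (1) was combined with Dyna [18].

This leaves two questions. Given a cost assumption, how should $\sigma$ and $K$ be chosen? How much experience does the assumption save? Answers are known for state aggregation [7] and Lipschitz values [16], where it suffices to average over pairs of almost equal value. Richer assumptions are usually accompanied by conditions on the dynamics, and without these even linear values can be exponentially hard to learn [19, 20].

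We treat all convex assumptions together. Let $H=1/(1-\gamma)$. The relevant parameter $N$ is the length of the longest sequence of points in which the assumption lets each point rise above all its predecessors, by at least about $\epsilon/H$ and by at most $\epsilon$. We prove that $\tilde O(H^5N/\epsilon^2)$ episodes suffice for an average loss of order $\epsilon$.

Section 2 states the guarantees and the algorithm, and Section 3 proves them. Section 4 evaluates the peak number for particular assumptions. Section 5 proves the lower bounds and says where they match.

## 2 Generalising Dyna with Spreading

### 2.1 Tasks and Guarantees

A task has countably many states, finitely many actions in each, random rewards in $[-1,1]$ and a discount factor $\gamma\in[1/2,1)$. Rewards are maximised. We write $T$ for the Bellman optimality operator and $Q^*,V^*$ for the optimal values. The letters $c,C$ denote positive absolute constants.

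On reaching a state $x$, the agent sees its actions and a *descriptor* $\phi(x,a)\in\mathcal Z$ for each of them. The descriptor may be the pair itself or a sensor reading. A cost assumption is a nonempty convex set $\mathcal F\subseteq[-1,1]^{\mathcal Z}$, closed under pointwise convergence and hence compact. Put $V_f(x)=\max_a f(\phi(x,a))$.

There are $n$ episodes. Their initial states $x^1,\dots,x^n$ are arbitrary and unknown, but fixed in advance. Before episode $k$ the agent selects a stationary policy $\pi_k$ and a number $\lambda\le(1+\gamma)/2$. After each step the episode continues with probability $\lambda$, so its mean length is at most $2H$.

Let $\mathcal G=\frac12(\mathcal F-\mathcal F)$, which equals $\mathcal F$ when $\mathcal F=-\mathcal F$.

**Definition.** The *peak number* $N(\Delta,\eta)$ is the supremum of the lengths $L$ for which there are $z_1,\dots,z_L\in\mathcal Z$ and $h_1,\dots,h_L\in\mathcal G$ with

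$$\eta\le h_i(z_i)-h_i(z_j)\le\Delta\qquad\text{for all } j<i. \tag{2}$$

The *unordered peak number* $N^\circ(\Delta,\eta)$ requires (2) for all $j\ne i$.

**Theorem 1** *Let $0<\epsilon\le1$. There is an agent, depending only on $\mathcal F,\gamma,\epsilon,n$, such that in every task with $\|Q^*-f^*\circ\phi\|_\infty\le\epsilon/(200H)$ for some $f^*\in\mathcal F$,*

$$\mathbb E\sum_{k=1}^n\big[V^*(x^k)-V^{\pi_k}(x^k)\big]\le \epsilon n+\frac{CH^5\log^2(2n)}{\epsilon}\,N\Big(\epsilon,\frac{\epsilon}{800H}\Big).$$

The assumption may also be false. Call $f\in\mathcal F$ a *subsolution* if $f\circ\phi\le T(f\circ\phi)$. Its greedy policy then earns at least $V_f$. If $Q^*=f^*\circ\phi$, then $f^*$ is a subsolution.

**Theorem 2** *Let $0<\epsilon\le1$. There is an agent, depending only on $\mathcal F,\gamma,\epsilon,n$, such that in every task and for every subsolution $f^*\in\mathcal F$,*

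$$\mathbb E\sum_{k=1}^n\big[V_{f^*}(x^k)-V^{\pi_k}(x^k)\big]\le \epsilon n+\frac{CH^5\log^2(2n)}{\epsilon^4}\,N\Big(2,\frac{\epsilon}{56H}\Big).$$

We call these the *trusting* and the *safe* agent.

### 2.2 The Algorithm

Both agents keep a closed convex set $\mathcal C$ of candidates, initially $\mathcal F$. Let $\mathcal C_k$ be this set before episode $k$, and put

$$u_k(z)=\max_{f\in\mathcal C_k}f(z),\qquad l_k(z)=\min_{f\in\mathcal C_k}f(z).$$

The policy $\pi_k$ is deterministic and greedy for $u_k\circ\phi$. Only the last transition $\langle x_k,a_k,r_k,y_k\rangle$ of the episode is stored. We call it *instance* $k$ and write $z_k=\phi(x_k,a_k)$. Its outcome $(r_k,y_k)$ is sealed: the agent does not read it until the instance is replayed.

Each instance gets a sign $e_k$ and a scale $\Delta_k$, as follows.

| | trusting agent | safe agent |
|---|---|---|
| $\lambda$ | $(1+\gamma)/2$ | $\gamma$ |
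| $\theta$ | $1/(100H)$ | $\epsilon/(14H)$ |
| $e_k$ | $+1$ with probability $2/3$, else $-1$, independently | $+1$ |
| $\Delta_k$ | least of $\epsilon,2\epsilon,4\epsilon,\dots$ that is at least $u_k(z_k)-l_k(z_k)$ | $2$ |

There is one buffer for each type $(e,\Delta)$. For that buffer, set

$$\eta=\theta\Delta,\qquad m=\lceil 8\eta^{-2}\ln(2n^2)\rceil .$$

Let $q_k=u_k$ if $e_k=+1$, and $q_k=l_k$ otherwise. The temporal difference of instance $k$ and the *slack* of a candidate $f$ at $k$ are

$$\delta_k=e_k\big[q_k(z_k)-r_k-\gamma\, q_k(\phi(y_k,\pi_k(y_k)))\big],\qquad s_k(f)=e_k\,[q_k(z_k)-f(z_k)].$$

The slack is affine in $f$, and $0\le s_k\le\Delta_k$ on $\mathcal C_k$.

The next three notions refer to the current set $\mathcal C$.

- The *cap* of instance $k$ is $\mathcal C^{(k)}=\{f\in\mathcal C:s_k(f)\le\eta\}$.
- A subset $I$ of a buffer is *independent* if each $k\in I$ has some $f\in\mathcal C^{(k)}$ with $s_j(f)>2\eta$ for all other $j\in I$.
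- A nonempty subset $B$ of a buffer is *ripe* if $|B|\ge m\,\alpha(B)/\theta$, where $\alpha(B)$ is the largest size of an independent subset of $B$.

After storing an instance, the agent repeats the following until neither step applies.

1. If a stored instance has an empty cap, declare it *refuted* and discard it.
2. Otherwise, if there is a ripe set $B$, *replay* it. Choose the spreading matrix $\sigma$ of Lemma 1 below, and put $\kappa_k=\max_{f\in\mathcal C^{(k)}}\sum_{j\in B}\sigma_{kj}s_j(f)$. Unseal the outcomes in $B$, and declare $k\in B$ refuted if
$$\sum_{j\in B}\sigma_{kj}\delta_j>\kappa_k+2\eta. \tag{3}$$
Add the constraint $s_k(f)\ge\eta$ to $\mathcal C$ for each refuted $k$, and discard $B$.

Once $k$ is refuted by either step, $s_k\ge\eta$ on $\mathcal C$. If $\mathcal C$ becomes empty, the agent stops learning and acts arbitrarily.

For $e=+1$ and $\hat V_j(y)=\max_a u_j(\phi(y,a))$, the test (3) can be rewritten as

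$$\sum_j\sigma_{kj}\,[\,r_j+\gamma\hat V_j(y_j)-u_k(z_k)\,]+K_k<-2\eta,\qquad K_k=\max_{f\in\mathcal C^{(k)}}\sum_j\sigma_{kj}\,[u_k(z_k)-f(z_j)].$$

The left side is the increment (1), summed over a batch. Both $\sigma$ and $K$ are now derived from the assumption and from what has been learned.

## 3 Proof of the Regret Bounds

We show that a batch with large temporal differences yields many refutations. We then bound the number of refutations by the peak number, and the regret by the temporal differences.

### 3.1 Relating Instances

A spreading matrix must average many outcomes in each row, to remove noise. It must also give almost every outcome total weight one, so that errors are neither amplified nor missed. We obtain both properties from the theorem of Gallai and Milgram [9]: *if every set of more than $\alpha$ vertices of a finite digraph spans an arc, then the vertices can be partitioned into at most $\alpha$ directed paths.*

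**Lemma 1** *Let $B$ be ripe, with all caps nonempty. There is a matrix $\sigma\in[0,1/m]^{B\times B}$, with row and column sums at most one, such that*

$$\sum_{k\in B}\kappa_k+\Delta\Big(|B|-\sum_{k,j}\sigma_{kj}\Big)\le3\eta|B|. \tag{4}$$

*Proof.* The left side of (4) is the maximum, over $f_k\in\mathcal C^{(k)}$, of

$$\Phi=\sum_{k,j}\sigma_{kj}s_j(f_k)+\Delta\Big(|B|-\sum_{k,j}\sigma_{kj}\Big).$$

This is affine in $\sigma$ and affine in the array $(s_j(f_k))$. Both range over compact convex sets of finite dimension. By the minimax theorem, we may fix the $f_k$ before choosing $\sigma$.

For $j\ne k$, draw an arc $k\to j$ when $s_j(f_k)\le2\eta$. A set that spans no arc is independent, so it has at most $\alpha(B)$ elements. Colour the instances independently and uniformly with $m$ colours, and partition each colour class into at most $\alpha(B)$ paths. In total the paths use at least $|B|-m\alpha(B)\ge(1-\theta)|B|$ arcs.

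Let $\sigma_{kj}$ be the probability that $k\to j$ is used. It is at most $1/m$, because both ends must have the same colour. Each vertex has at most one used arc leaving it and one entering it, which bounds the row and column sums. Finally, $\Phi\le2\eta|B|+\Delta\theta|B|=3\eta|B|$. ∎

Let $g_k$ be the mean of $\delta_k$ over the outcome $(r_k,y_k)$, with $\mathcal C_k,x_k,a_k,e_k$ held fixed. For both agents,

$$f^*\in\mathcal C_k\quad\Longrightarrow\quad g_k\le s_k(f^*)+\theta\Delta_k. \tag{5}$$

Indeed, at $z'=\phi(y_k,\pi_k(y_k))$ we have $l_k(z')\le V_{f^*}(y_k)\le u_k(z')$. Hence

$$g_k\le s_k(f^*)+e_k\,[f^*\circ\phi-T(f^*\circ\phi)](x_k,a_k).$$

For the safe agent the last term is nonpositive. For the trusting agent it is at most $2\|Q^*-f^*\circ\phi\|_\infty\le\theta\epsilon\le\theta\Delta_k$.

Let $\Omega$ be the event that $|\sum_j\sigma_{kj}(\delta_j-g_j)|\le\eta$ for every row $k$ of every replayed batch.

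**Lemma 2** *We have $\Pr(\Omega)\ge1-1/n$. On $\Omega$, the function $f^*$ never leaves $\mathcal C$, and the instances of each type $(e,\Delta)$ satisfy*

$$\sum_k(g_k-7\eta)\le\Delta\,R,$$

*where $R$ counts those that are refuted or still stored at the end.*

*Proof.* A sealed outcome affects no policy, initial state, batch or matrix. We may therefore regard it as drawn when it is unsealed. Given everything before that moment, $\sigma$ is fixed and the $\delta_j$, $j\in B$, are independent with means $g_j$.

Each $\delta_j$ ranges over an interval of length at most $4$, and $\sum_j\sigma_{kj}^2\le1/m$. By Hoeffding's inequality a row fails with conditional probability at most $2e^{-m\eta^2/8}\le n^{-2}$. There are at most $n$ rows in all, which proves the first claim.

Assume $\Omega$, and suppose that $f^*\in\mathcal C$ before a replay. If $s_k(f^*)<\eta$, then $f^*\in\mathcal C^{(k)}$, and (5) gives

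$$\sum_j\sigma_{kj}\delta_j\le\sum_j\sigma_{kj}s_j(f^*)+2\eta\le\kappa_k+2\eta .$$

So $k$ is not refuted. By induction, $f^*$ always stays in $\mathcal C$.

Put $\bar g_j=g_j-\eta$, which is at most $\Delta$ by (5). In a replayed batch, $\sum_j\sigma_{kj}\bar g_j$ is at most $\kappa_k+3\eta$ if $k$ is not refuted, and at most $\Delta$ in any case. The column sums are at most one and $\kappa_k\ge0$, so (4) gives

$$\sum_{j\in B}\bar g_j\le\sum_{k,j}\sigma_{kj}\bar g_j+\Delta\Big(|B|-\sum_{k,j}\sigma_{kj}\Big)\le6\eta|B|+\Delta\,\#\{k\in B\text{ refuted}\}.$$

Every instance that is never replayed is counted in $R$ and has $\bar g\le\Delta$. Summing proves the lemma. ∎

### 3.2 Counting Refutations

The set $\mathcal C$ keeps shrinking while an instance waits in its buffer. We deal with this by grouping instances according to their waiting intervals.

**Lemma 3** *On $\Omega$, each type satisfies $R\le5m\,\theta^{-2}(\log_2n+3)\,N(\Delta,\eta/8)$.*

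*Proof.* Call a set $I$ of instances of this type a *chain* if there are $f_k\in\mathcal C_k$, $k\in I$, with

$$s_k(f_k)\le\eta/2,\qquad s_j(f_k)\ge\eta\quad\text{for all } j<k \text{ in } I.$$

*(a) A chain has at most $\Lambda=5\theta^{-1}N(\Delta,\eta/8)$ elements.* Split $[0,\Delta]$ into at most $5/\theta$ intervals of length at most $\eta/4$. Consider the members $k$ for which $s_k(f^*)$ lies in one given interval, and put $h_k=e(f_k-f^*)/2\in\mathcal G$. For two of them with $j<k$,

$$2\,[h_k(z_k)-h_k(z_j)]=[s_k(f^*)-s_j(f^*)]+[s_j(f_k)-s_k(f_k)]\in[\eta/4,\,2\Delta].$$

So there are at most $N(\Delta,\eta/8)$ such members.

*(b) If all members of a nonempty set $S$ are in the buffer just before episode $t\le n+1$, then $S$ contains a chain of size at least $\theta|S|/m$.* The set $S$ is not ripe, so it has an independent subset $I$ of that size, with witnesses $f_k'\in\mathcal C_t\subseteq\mathcal C_k$. Choose $f_k''\in\mathcal C_k$ with $s_k(f_k'')=0$, and let $f_k=(f_k'+f_k'')/2\in\mathcal C_k$. Then $s_k(f_k)\le\eta/2$. For $j<k$ in $I$ we have $s_j(f_k')>2\eta$, and $s_j(f_k'')\ge0$ because $\mathcal C_k\subseteq\mathcal C_j$. Hence $s_j(f_k)\ge\eta$.

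*(c) If every member of a chain $I$ is refuted before the first episode of a chain $I'$ begins, then $I\cup I'$ is a chain.* This holds because $s_j\ge\eta$ on $\mathcal C_k$ for $j\in I$ and $k\in I'$.

By (a) and (b), at most $m\Lambda/\theta$ instances remain stored at the end. Singletons are chains, so by (c) the instances refuted immediately after their own episode form a chain. There are at most $\Lambda$ of them.

Any other refuted instance $k$ is refuted just after some episode $\rho>k$. Assign it to the integer $t\in(k,\rho]$ divisible by the highest power $2^b$ of two. It is in the buffer just before episode $t$. Moreover, $t$ is an odd multiple of $2^b$, and

$$t-2^b\le k<\rho<t+2^b .$$

Fix $b$, and apply (b) to the instances assigned to each such $t$. The intervals $[t-2^b,t+2^b)$ are disjoint, so by (c) the resulting chains unite into one. Thus at most $m\Lambda/\theta$ instances have this value of $b$. There are at most $\log_2n+1$ values of $b$. ∎

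Substituting the value of $m$, Lemmas 2 and 3 show that on $\Omega$

$$\sum_{k=1}^n(g_k-7\theta\Delta_k)\le\Gamma:=\frac{C\log^2(2n)}{\theta^4}\sum_{\text{types}}\frac{N(\Delta,\theta\Delta/8)}{\Delta}. \tag{6}$$

### 3.3 Regret Proof

Let $\ell_k$ be the $k$th summand in the theorem being proved. Let $\mathbb E_k$ denote expectation given the agent's state before episode $k$, and suppose that $f^*\in\mathcal C_k$. The stored transition is step $t$ of a trajectory of $\pi_k$ with probability $(1-\lambda)\lambda^t$.

*The safe agent.* Here $\lambda=\gamma$, and the temporal differences telescope:

$$H\,\mathbb E_kg_k=\max_au_k(\phi(x^k,a))-V^{\pi_k}(x^k)\ge\ell_k .$$

Since $7\theta\Delta_k=\epsilon/H$,

$$\ell_k\le\epsilon+H\,\mathbb E_k(g_k-7\theta\Delta_k). \tag{7}$$

*The trusting agent.* Put $\zeta=\epsilon/(200H)$. Let $X_t,Z_t,R_t$ be the states, descriptors and rewards along an infinite trajectory of $\pi_k$ from $x^k$. Define

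$$U_t=\mathbb E_k(u_k-f^*)(Z_t),\qquad D_t=\mathbb E_k(f^*-l_k)(Z_t),$$

$$G_t=\mathbb E_k[V_{f^*}(X_t)-f^*(Z_t)],\qquad b_t=\mathbb E_k[f^*(Z_t)-R_t-\gamma V_{f^*}(X_{t+1})].$$

Then $D_t\ge0$ and $|b_t|\le2\zeta$. Also $0\le G_t\le U_t$, because $\pi_k$ is greedy for $u_k$. Telescoping gives

$$\ell_k\le\zeta+\sum_t\gamma^t(G_t+b_t)\le3H\zeta+\sum_t\gamma^tG_t .$$

The mean temporal differences at step $t$, for the signs $+1$ and $-1$, are

$$U_t-\gamma U_{t+1}+\gamma G_{t+1}+b_t\qquad\text{and}\qquad D_t-\gamma D_{t+1}-\gamma G_{t+1}-b_t .$$

Put $S_t=2U_t+D_t$. Shifting the index and using $S_0\ge G_0$,

$$\begin{aligned}3\,\mathbb E_kg_k&=(1-\lambda)\sum_t\lambda^t\,(S_t-\gamma S_{t+1}+\gamma G_{t+1}+b_t)\\&\ge(1-\lambda)\sum_t\lambda^t\Big[\Big(1-\frac\gamma\lambda\Big)S_t+\frac\gamma\lambda\,G_t\Big]-2\zeta .\end{aligned}$$

We have $1-\lambda=1/(2H)$, $1-\gamma/\lambda\ge1/(2H)$ and $2/3\le\gamma/\lambda\le1$. With $W_k=u_k(z_k)-l_k(z_k)$, it follows that

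$$\mathbb E_kg_k\ge\frac{\mathbb E_kW_k}{6H}+\frac{\ell_k}{9H}-\zeta .$$

Now $\Delta_k\le\epsilon+2W_k$, $14\theta\le1/(6H)$ and $9H(\zeta+7\theta\epsilon)\le\epsilon$. Therefore

$$\ell_k\le\epsilon+9H\,\mathbb E_k(g_k-7\theta\Delta_k). \tag{8}$$

*Conclusion.* Multiply (7) or (8) by the indicator of $f^*\in\mathcal C_k$, sum over $k$ and take expectations. On $\Omega$ use (6). Off $\Omega$, which has probability at most $1/n$, use $g_k\le3$ and $\ell_k\le2H$. This gives

$$\mathbb E\sum_k\ell_k\le\epsilon n+9H(\Gamma+3)+2H .$$

The safe agent has the single type $(+1,2)$, and Theorem 2 follows. For the trusting agent, scaling the $h_i$ in (2) by $\epsilon/\Delta$ shows that $N(\Delta,\theta\Delta/8)\le N(\epsilon,\theta\epsilon/8)$. Since $\sum_{\text{types}}1/\Delta\le4/\epsilon$, Theorem 1 follows. ∎

## 4 Embedding Prior Knowledge

Suppose that $\mathcal Z$ splits into $M$ cells on which every $h\in\mathcal G$ varies by less than $\eta$. A sequence satisfying (2) meets each cell at most once, so $N(\Delta,\eta)\le M$. Up to factors in $H$, Theorem 1 thus recovers regret $\tilde O(\sqrt{Mn})$ for aggregation and $\tilde O(n^{(d+1)/(d+2)})$ for Lipschitz values on $[0,1]^d$. Exactly known rates of variation cost nothing, because they cancel in $\mathcal G$.

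Unknown rates of variation, of any order, are covered by the following bound.

**Proposition 1** *Let $\mathcal Z\subseteq\mathbb R^d$, $0<\Delta\le2$ and $0<\theta\le1$. Suppose that every $h\in\mathcal G$ is uniformly within $\theta\Delta/4$ of a polynomial of degree at most $\nu\ge1$. Then*

$$N(\Delta,\theta\Delta)\le C_d\,\nu^d\,\theta^{-(d+1)/2}\log^{d+2}\frac{10\nu}{\theta\Delta}.$$

*Proof.* Take a sequence (2) of length $L$, with approximating polynomials $p_i$. Put $\psi_i=1+(p_i-p_i(z_i))/(2\Delta)$ and $y_0=1/(1-\theta/4)$. Then $\psi_i(z_i)=1$, $0\le y_0\psi_i(z_j)\le1$ for $j<i$, and $|y_0\psi_i|\le5/\Delta$ on $\mathcal Z$.

The Chebyshev polynomial $P_s$ satisfies $P_s(y_0)\ge\frac12(1+\sqrt{\theta/2})^s\ge L$ for $s=\lceil C\theta^{-1/2}\log 2L\rceil$. Consider the matrix

$$A_{ij}=P_s(y_0\psi_i(z_j))/P_s(y_0).$$

It has unit diagonal and rank $D\le(\nu s+1)^d$. Its entries have modulus at most $1/L$ below the diagonal, and at most $\beta=(10/\Delta)^s$ everywhere.

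Write $A_{ij}=\langle a_i,b_j\rangle$, where $a_i$ is row $i$ and $b_j$ is the projection of the $j$th unit vector on the row space. On that space let

$$\Sigma_i=\frac{I}{L\beta^2}+\sum_{j<i}b_jb_j^\top .$$

Then $a_i^\top\Sigma_ia_i\le2$. Since $\langle a_i,b_i\rangle=1$, the Cauchy–Schwarz inequality gives $b_i^\top\Sigma_i^{-1}b_i\ge1/2$. Hence $\det\Sigma_{i+1}\ge\frac32\det\Sigma_i$, and so $(3/2)^L\le(1+L^2\beta^2)^D$. Taking logarithms,

$$L\le C_d\,\nu^d\,\theta^{-(d+1)/2}\log(10/\Delta)\,\log^{d+1}(2L),$$

which implies the claim. ∎

Let $\mathcal Z=[0,1]^d$ and fix $H$. Functions with a uniformly bounded analytic extension to a fixed complex neighbourhood of the cube allow $\nu=O(\log(2/\epsilon))$. This includes the unit ball of a Gaussian kernel space. Theorem 1 with $\epsilon=n^{-1/2}$ then gives regret $\tilde O(\sqrt n)$, whatever the transitions.

A Hölder ball of any order $\tau>0$ allows $\nu=O(\epsilon^{-1/\tau})$. Optimising $\epsilon$ gives regret $\tilde O(n^{(\tau+d)/(2\tau+d)})$, the rate known for smooth bandits [11].

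## 5 Lower Bounds

Prior knowledge is often local: the same statement is made about each of many regions. Let $\mathcal F^M$ be the class of functions on $\{1,\dots,M\}\times\mathcal Z$ whose restriction to each *patch* $\{w\}\times\mathcal Z$ belongs to $\mathcal F$. Splitting a sequence (2) by patches shows that the peak number of $\mathcal F^M$ is at most $M$ times that of $\mathcal F$.

Throughout this section, $\mathcal F=-\mathcal F$ contains the constant function $1$, and $N,N^\circ$ refer to $\mathcal F$. The agents considered may use all their observations.

### 5.1 Assumptions That May Be False

**Theorem 3** *Let $\epsilon\le1/2$, let $1\le L\le N(2,8\epsilon/H)$ be an integer, and let $M\ge2L$. If $n\le L\lfloor M/(16H)\rfloor$, then for every agent there are a task, initial states and a subsolution $f^*\in\mathcal F^M$ for which the regret in Theorem 2 is at least $2\epsilon n$.*

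*Proof.* Put $\eta=8\epsilon/H$ and take a sequence (2). The functions $f_t=(h_t-h_t(z_t))/2$ lie in $\mathcal F$. They satisfy $f_t(z_t)=0$ and $f_t(z_j)\le-\eta/2$ for $j<t$.

Draw distinct patches $w_1,\dots,w_L$ uniformly at random. The task has absorbing states $1,\dots,L$. The actions in state $t$ are the patches $w\notin\{w_1,\dots,w_{t-1}\}$, with descriptors $(w,z_t)$. Action $w_t$ pays $0$ and the others pay $-\eta/2$.

Let $f^*$ equal $f_t$ on patch $w_t$ and $-1$ on the remaining patches. Then $V_{f^*}=0$, and $f^*\circ\phi$ never exceeds the reward. So $f^*$ is a subsolution.

Start $\lfloor M/(16H)\rfloor$ consecutive episodes in each of the states $1,2,\dots$ in turn. When state $t$ first appears, $w_t$ is uniform among more than $M/2$ patches. The agent takes at most $M/8$ steps there on average, and a wrong action only excludes itself. So it finds $w_t$ with probability at most $1/4$.

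Each policy used there thus gives $w_t$ an expected weight of at most $1/4+2/M\le1/2$. Its expected loss is at least $H\eta/4=2\epsilon$. Some choice of the $w_t$ is at least as bad as the average. ∎

Suppose that $M\ge\max\{16H,\,2N(2,8\epsilon/H)\}$. By Theorems 2 and 3, the number of episodes needed to bring the average regret below $2\epsilon$ lies between

$$\frac{cM}{H}\,N\Big(2,\frac{8\epsilon}H\Big)\qquad\text{and}\qquad\tilde O\Big(\frac{MH^5}{\epsilon^5}\,N\Big(2,\frac{\epsilon}{56H}\Big)\Big).$$

For every class of this section, the cost of safe learning per patch is therefore linear in the peak number.

### 5.2 Assumptions That Hold

The next result shows that peaks of relative height $1/H$ matter even when the assumption can be trusted.

**Theorem 4** *Let $\epsilon\le1/12$, let $1\le L\le N^\circ(12\epsilon,12\epsilon/H)$ be an integer, and let $M\ge CH^2(L+H^2)^2$. If $n\le cML/(H\epsilon^2)$, then every agent has regret at least $2\epsilon n$ in some task that satisfies the hypothesis of Theorem 1 for $\mathcal F^M$. This holds with a single initial state and known transitions.*

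*Proof.* Put $v=4\epsilon$ and take an unordered system (2). The functions $f_i=(h_i-h_i(z_i)+12\epsilon)/3$ lie in $\mathcal F$. They satisfy $f_i(z_i)=v$ and $0\le f_i(z_j)\le\gamma v$ for $j\ne i$.

*Patches.* Let $p=\lceil800H^2\rceil+1$. By Bertrand's postulate there is a prime $q\ge\max\{p,L\}$ with $(M-1)/4\le pq^2\le M-1$. Label $pq^2$ patches by pairs $(t,y)$ with $t\in\{1,\dots,p\}$ and $y\in\mathbb F_q^2$, and keep one spare patch.

Put $\xi_i=(i,i^2)$ for $1\le i\le L$. A *line of slope $i$* is a set of patches $\{(t,b+t\xi_i):1\le t\le p\}$ with $b\in\mathbb F_q^2$. There are $J=q^2L$ lines. We say that the descriptor $(w,z_i)$ *belongs* to the unique line of slope $i$ through $w$.

*Transitions.* A state is a set of offered descriptors, each of which is an action. The initial state offers all of them. Every state also has an idle action, with its descriptor in the spare patch, which leads to the empty set.

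Suppose that $((t,y),z_j)$ is played. An index $t'\ne t$ is drawn uniformly. Then, independently for each $i$, the next state offers

$$\big((t',\,y+(t'-t)\xi_i),\ z_i\big)\qquad\text{with probability }\min\{1,\ f_i(z_j)/(\gamma v)\}.$$

*Rewards.* There is one task for each line $\omega$. Rewards are $\pm1$, with mean $v/H$ at the descriptors belonging to $\omega$ and mean $0$ elsewhere. After such a descriptor is played, another is offered with probability one. Hence $V^*=v$ at the initial state.

*The assumption holds.* Let $\omega$ have slope $i^*$ and intercept $b$. Let $f^*$ equal $f_{i^*}$ on the patches of $\omega$ and $0$ elsewhere. The patch offered above for index $i$ lies on $\omega$ exactly when

$$(t'-t)(i-i^*)\,(1,\ i+i^*)=b+t\xi_{i^*}-y. \tag{9}$$

If $(t,y)\in\omega$, the right side vanishes and (9) means $i=i^*$. The discounted mean of $V_{f^*}$ at the next state is then $\min\{\gamma v,f_{i^*}(z_j)\}$. Adding the mean reward gives exactly $f_{i^*}(z_j)$.

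If $(t,y)\notin\omega$, at most one pair $(i,t')$ solves (9), so the backup lies in $[0,v/(p-1)]$. The idle action has backup $0$. Thus the Bellman residual of $f^*\circ\phi$ is at most $v/(p-1)$ in modulus, and

$$\|Q^*-f^*\circ\phi\|_\infty\le\frac{Hv}{p-1}\le\frac{\epsilon}{200H}.$$

*Information.* We use the change of measure of [4]. Let $Y_\omega\in[0,1]$ be the normalised discounted occupancy of the descriptors belonging to $\omega$, averaged over $\pi_1,\dots,\pi_n$. The regret in task $\omega$ is $vn(1-\mathbb E_\omega Y_\omega)$, and $\sum_\omega Y_\omega\le1$.

Let $\mathbb E_0$ refer to the task in which all mean rewards are zero. Let $n_\omega$ be the expected number of plays belonging to $\omega$ in that task, so that $\sum_\omega n_\omega\le2Hn$. The divergence of the observations under $\mathbb E_0$ from those under $\mathbb E_\omega$ is at most $(v/H)^2n_\omega$. By the inequalities of Pinsker and Jensen,

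$$\frac1J\sum_\omega\mathbb E_\omega Y_\omega\le\frac1J+\sqrt{\frac{v^2n}{HJ}}\le\frac12$$

whenever $n\le HJ/(16v^2)$. Since $J\ge cML/H^2$, the theorem follows. ∎

### 5.3 Unknown Rates of Variation

The first-order update of [13] treats action values as locally affine. Accordingly, let $\mathcal F$ consist of the affine functions from the unit ball of $\mathbb R^d$ to $[-1,1]$.

Choose $c_d\theta^{-(d-1)/2}$ unit vectors $z_i$ at mutual distance at least $2\sqrt\theta$, and put $h_i(z)=\frac\Delta2\langle z_i,z\rangle$. Then $h_i(z_i)-h_i(z_j)=\frac\Delta4|z_i-z_j|^2$ lies in $[\theta\Delta,\Delta]$. Together with Proposition 1 this gives

$$c_d\,\theta^{-(d-1)/2}\le N^\circ(\Delta,\theta\Delta)\le N(\Delta,\theta\Delta)\le\tilde O_d\big(\theta^{-(d+1)/2}\big).$$

For sufficiently many patches, Theorems 1 to 4 now determine the number of episodes needed for average regret below $2\epsilon$.

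| setting | minimax number of episodes |
|---|---|
| assumption holds, as in Theorem 1 | $M\,H^{d/2+O(1)}\,\epsilon^{-2}$ |
| assumption may be false, as in Theorem 2 | $M\,(H/\epsilon)^{d/2+O(1)}$ |

Logarithms and factors depending only on $d$ are omitted, and each $O(1)$ lies between $-3/2$ and $11/2$. For comparison, aggregation at resolution $\epsilon/H$ uses on the order of $M(H/\epsilon)^d$ cells.

## 6 Related Literature

The closest algorithm is the optimistic constraint propagation of Wen and Van Roy [21]. It also acts on the upper envelope of a shrinking class and needs only that the class contain $Q^*$. Its guarantee is linear in an eluder dimension, but is restricted to deterministic systems. For arbitrary stochastic transitions, regret bounds were obtained for aggregation [7] and Lipschitz values [16]. With a simulator, values can be extrapolated from a set of anchor points [15, 23]. An online agent cannot return to anchors at will, and Lemmas 1 and 3 take the place of that ability.

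Results for richer classes typically assume that Bellman backups stay in the class, or that Bellman residuals have low dimension [10, 12, 22]. Both are conditions on the dynamics. Without them, lower bounds exponential in the dimension hold for suitably chosen linear features [8, 19, 20]. Theorem 4 applies to every class of Section 5, at the price of many patches and a small tolerance in the assumption.

The peak number is a localised form of the convexified packing number of Artstein, Milman, Szarek and Tomczak-Jaegermann [2], who also mention the unordered variant. It is related to the eluder dimension [14], with a maximum in place of a sum of squares. Batched updates of fixed size go back to Delayed Q-learning [17]. Withholding outcomes to preserve independence is in the spirit of [3]. Proposition 1 combines polynomial amplification of nearly diagonal matrices [1], Chebyshev acceleration as used in computational geometry [5], and the determinant argument from linear bandits [6].

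## 7 Summary

Any bounded, closed convex assumption on the optimal action values can be turned into a spreading function and a correction term, with regret linear in its peak number and no condition on the dynamics. For symmetric classes containing the constants, on many patches, this parameter determines the cost of safe learning up to the factors stated in Section 5.1.

When the assumption is trusted, our upper and lower bounds involve the ordered and unordered peak numbers respectively. They nearly agree for affine patches, but we do not claim that they agree for every class. We also leave open an efficient implementation of the search for ripe sets, and learning without restarts.
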